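\documentclass{article}
\usepackage{geometry,amsmath,amsfonts,amsthm,amssymb,hyperref}

\def\E{{\mathbb E}}
\def\Vhat{\widehat{V}}
\def\var{\text{var}}
\def\calS{\mathcal{S}}
\def\calT{\mathcal{T}}
\def\calL{\mathcal{L}}
\def\calM{\mathcal{M}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Sharp Error Propagation for Approximate Policy Iteration under Stationary Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In discounted reinforcement learning with horizon $H=1/(1-\gamma)$, an evaluation error $\epsilon$ can cost approximate policy iteration a loss of order $\epsilon H^2$. Dong and Tong proved this upper bound for on-policy $l_1$ errors, assuming that the stationary distribution of each iterate covers those of the next iterate and of the optimal policy. We determine how far the bound can be improved when the iterates have a spectral gap $\lambda$. For $l_p$ errors, the worst-case loss is
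\[
\epsilon H\min\left\{H^{\frac{1}{1+2\kappa(1-1/p)}},\ \epsilon^{-\frac1{1+2\kappa}}\right\},
\qquad \kappa=\frac{\log(1-\lambda)}{\log\gamma},
\]
up to constants when $\lambda\geq 1-\gamma$ and up to a factor $\log H$ otherwise. The horizon exponent therefore takes every value between $1$ and $2$. The lower bound holds at every iteration and for coverage constants arbitrarily close to $1$. For small $l_1$ errors, it shows that the bound of Dong and Tong is tight in $H$. For a fixed gap, the upper bound reduces the horizon factor in their complexity for offline policy learning from $H^5$ to $H^2$.
\end{abstract}

\section{Introduction}

Many reinforcement learning (RL) algorithms alternate between estimating the value of a policy and acting greedily on the estimate. This scheme is known as approximate policy iteration (API). The accuracy it requires from each estimate, and hence the amount of data it needs, depends on how evaluation errors accumulate over the iterations. With discount factor $\gamma$ and horizon $H=1/(1-\gamma)$, the classical answer is that an error $\epsilon$ leads to a loss of order $\epsilon H^2$ \cite{BT96}. One factor $H$ arises because a policy repeats its mistakes over time. The other arises because mistakes are passed from one policy to the next.

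When the data come from a long trajectory, it is natural to state assumptions in terms of stationary distributions. Dong and Tong \cite{DT22} take this approach to offline RL. They measure the error under the stationary distribution of the evaluated policy, bound the density ratios between stationary distributions, and assume that the evaluated policies have a spectral gap. Under such conditions, long-run average problems do not suffer from the second factor $H$. The discounted bound in \cite{DT22} still contains it.

In this work, we determine how much of this factor is necessary. A stationary distribution records how often a state is visited, whereas a discounted objective also depends on how soon it is visited. The spectral gap limits the delay, and the loss is governed by a competition between the rate of mixing and the rate of discounting. We show that the ratio of the two rates appears in the \emph{exponent} of the horizon.

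\subsection{Related literature and our contribution}

\paragraph{Error propagation}
The $\epsilon H^2$ bound has been extended from the supremum norm to weighted norms through concentrability coefficients \cite{Mun03,FMS10,Sch14}. Our starting point is Theorem 5 of \cite{DT22}, which replaces these coefficients with ratios of stationary distributions. A loss linear in $H$ is known for non-stationary policies \cite{SL12,Sch14}, and for certain fixed points and policy gradient methods under state aggregation \cite{VR06,Rus20}. We analyze API itself. To our knowledge, ours is the first bound that interpolates between the quadratic and linear rates with a sharp exponent.

\paragraph{Distribution mismatch and mixing}
The ratio between the occupancy measures of the optimal policy and the next iterate controls the convergence of policy mirror descent. This is shown in \cite{Xia22} with discounted occupancy measures for the discounted objective, and in \cite{AE26} with stationary distributions for the long-run average objective. The paper \cite{MMS23} bounds the error of average-reward API through the smallest stationary probability. We borrow the change of measure for nonnegative gains used in \cite{Xia22,AE26}. In those works, the measure in the assumption is the one in the performance difference identity \cite{KL02}. Here the two measures differ, and our exponent is the price of that difference. Mixing is also known to reduce the sample complexity of tabular discounted problems \cite{WBG23}.

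\paragraph{Lower bounds}
Example 6.4 of \cite{BT96} attains the quadratic rate with a mistake that moves along a line of states and grows as it moves; see also \cite{LS13}. The paper \cite{Rus20} shows that on-policy weighting does not prevent a quadratic loss. Recently, \cite{XX26} showed that sampling noise can produce a quadratic amplification in fitted Q-iteration under all-policy concentrability. These results do not require the iterates to cover the optimal policy or one another. We use the moving mistake of \cite{BT96}, and add a mechanism that makes the greedy policies maintain both kinds of coverage.

\paragraph{Offline policy learning}
For a target accuracy $\xi$, Corollary 1 of \cite{DT22} gives the complexity $\tilde O(\xi^{-4}H^9)$ for convex losses and $\tilde O(\xi^{-2}H^5)$ for strongly convex losses. For a fixed spectral gap, we improve these to $\tilde O(\xi^{-4}H^4)$ and $\tilde O(\xi^{-2}H^2)$ without changing the algorithm.

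\subsection{Problem Setting}
We consider a Markov decision process (MDP) with a finite state space $\calS$, a finite set of actions at each state, rewards in $[0,1]$, and discount factor $\gamma\in[1/2,1)$. A stationary policy $\pi$ has transition matrix $P^\pi$, expected reward $r^\pi$, Bellman operator $\calT^\pi V=r^\pi+\gamma P^\pi V$, and value function $V^\pi$. We write $G^\pi=(I-\gamma P^\pi)^{-1}$. Given a possibly random estimate $\Vhat_k$ of $V^{\pi_k}$, API chooses $\pi_{k+1}$ so that
\begin{equation}\label{eq:api}
\calT^{\pi_{k+1}}\Vhat_k\geq \calT^{\pi}\Vhat_k\quad\text{for every policy }\pi.
\end{equation}
Inequalities between functions or measures are pointwise. We fix an optimal policy $\pi^*$ with value $V^*$, and assume that $\pi^*$ and $\pi_k$ have unique stationary distributions $\mu^*$ and $\mu_k$. Subscripts $k$ and $*$ on $P$, $G$ and $\calT$ refer to $\pi_k$ and $\pi^*$.

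For a distribution $\mu$, let $\mu f=\sum_s\mu(s)f(s)$ and $\|f\|_{p,\mu}=(\mu|f|^p)^{1/p}$. We interpret $\|f\|_{\infty,\mu}$ as the supremum norm. As in \cite{DT22}, the loss of the $k$-th policy is
\[
L_k=\mu^*\Delta_k,\qquad\text{where }\Delta_k=V^*-V^{\pi_k}\in[0,H].
\]
We also adopt their notion of spectral gap, which does not require reversibility.
\begin{definition}
A transition matrix $P$ with stationary distribution $\mu$ has a spectral gap $\lambda$ if $\var_\mu(Pf)\leq(1-\lambda)^2\var_\mu f$ for all $f$.
\end{definition}

Throughout, $C>1$, $\lambda\in(0,1/2]$, $\epsilon\in(0,1]$, $p\in[1,\infty]$, and $1/p+1/q=1$. The notation $\tilde O$ hides logarithmic factors.

\section{Main Methodologies}
This section states our assumptions and develops a drift inequality for the loss. All proofs are in the appendix.

\subsection{Gains and errors in one iteration}
The first assumption is the coverage condition in Theorem 5 of \cite{DT22}.
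\begin{assumption}\label{as:cover}
Almost surely, $\mu^*\leq C\mu_{k+1}\leq C^2\mu_k$ for all $k\geq0$.
\end{assumption}
The second is the condition they use to pass from Bellman residuals to value errors.
\begin{assumption}\label{as:gap}
Almost surely, every $P_k$ has a spectral gap $\lambda$.
\end{assumption}
The last one bounds the evaluation error. Theorem 5 of \cite{DT22} takes $p=1$, while their evaluation algorithm controls a mean square.
\begin{assumption}\label{as:error}
For all $k$, the error $e_k=|\Vhat_k-V^{\pi_k}|$ satisfies $\E\|e_k\|^p_{p,\mu_k}\leq\epsilon^p$. When $p=\infty$, we require $\|e_k\|_\infty\leq\epsilon$ almost surely.
\end{assumption}

We split the effect of one iteration into a gain and an error. Define
\[
g_k=\calT_{k+1}V^{\pi_k}-V^{\pi_k}+(P_k+P_{k+1})e_k,\quad
\delta_k=G_{k+1}(P_k+P_{k+1})e_k,\quad d_k=\delta_k+P_*e_k.
\]
\begin{lemma}\label{lem:step}
Under Assumption \ref{as:cover}, the following hold.
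\begin{enumerate}
\item $\Delta_{k+1}=\Delta_k+\delta_k-G_{k+1}g_k$.
\item $g_k\geq0$ and $g_k\geq\Delta_k-\gamma P_*\Delta_k-P_*e_k$.
\item $\Delta_{k+1}\leq\min\{\Delta_k,\gamma P_*\Delta_k\}+d_k$.
\item For every $p\in[1,\infty]$, $\|\delta_k\|_{p,\mu_{k+1}}\leq2C^{1/p}H\|e_k\|_{p,\mu_k}$ and $\|d_k\|_{p,\mu^*}\leq3C^{2/p}H\|e_k\|_{p,\mu_k}$.
\end{enumerate}
\end{lemma}
Claims 3 and 4 give $\E L_{k+1}\leq\gamma\E L_k+3C^2H\epsilon$ under Assumption \ref{as:error}. Hence
\begin{equation}\label{eq:DT}
\E L_K\leq\gamma^K\E L_0+3C^2H^2\epsilon,
\end{equation}
which is the bound of \cite{DT22} up to a numerical constant.

\subsection{Delayed gains and a drift inequality}
The derivation of \eqref{eq:DT} uses only $G_{k+1}g_k\geq g_k$, so it counts each gain once. Started from its own stationary distribution, the new policy collects the gain $H$ times, because $\mu_{k+1}G_{k+1}g_k=H\mu_{k+1}g_k$. Started from $\mu^*$, it must first mix. Waiting $t$ steps costs a factor $\gamma^t$, and leaves a mixing error that depends on the range of the function being averaged. We control this range by keeping only the gains at states where $\Delta_k$ is below a level $y$.

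We call a nonnegative function $U$ \emph{excessive} if $U\geq\gamma P_*U$.

\begin{lemma}\label{lem:drift}
Suppose Assumptions \ref{as:cover} and \ref{as:gap} hold. Let $y>0$, let $t\geq0$ be an integer, and let $U$ be excessive with $U\geq\Delta_k1_{\Delta_k>y}$. Then
\[
L_{k+1}\leq\left(1-\frac{\gamma^t}{2C}\right)L_k+\frac{\gamma^t}{2C}\left(\mu^*U+C^2(1-\lambda)^{2t}y\right)+4C^2H\mu_ke_k.
\]
\end{lemma}

The function $U$ accounts for the possibility that the optimal trajectory ever reaches a state with $\Delta_k>y$. To control it, we need a maximal inequality along that trajectory. We obtain one by averaging over the convex combinations of the two bounds in Claim 3 of Lemma \ref{lem:step}.

\begin{lemma}\label{lem:max}
Suppose Assumptions \ref{as:cover} and \ref{as:error} hold with $1<p<\infty$, and let $Z=21qC^{2/p}H^2\epsilon$. For all sufficiently large $k$, there is a random excessive function $\Psi_k\geq\Delta_k^p$ with $\E\mu^*\Psi_k\leq Z^p$.
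\end{lemma}

\section{Finite-time analysis for approximate policy iteration}

\subsection{Error bounds under a spectral gap}
Taking $y=H$ in Lemma \ref{lem:drift} gives a finite-time bound. The waiting time $t$ is a parameter of the analysis only.

\begin{theorem}\label{thm:finite}
Under Assumptions \ref{as:cover} -- \ref{as:error}, for all integers $K,t\geq0$,
\[
\E L_K\leq\left(1-\frac{\gamma^t}{2C}\right)^KH+8C^3\gamma^{-t}H\epsilon+C^2(1-\lambda)^{2t}H.
\]
\end{theorem}

To optimize over both $t$ and $y$, we define
\begin{equation}\label{eq:Lambda}
\kappa=\frac{\log(1-\lambda)}{\log\gamma},\qquad
\Lambda=\min\left\{H^{\frac1{1+2\kappa/q}},\ \epsilon^{-\frac1{1+2\kappa}}\right\}.
\end{equation}
Note that $\lambda H/2\leq\kappa\leq2\lambda H$ and $1\leq\Lambda\leq H$.

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{as:cover} -- \ref{as:error},
\[
\limsup_{k\to\infty}\E L_k\leq c_pC^3\,\epsilon H\Lambda,
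\]
where $c_1=17$ and $c_p=58q$ for $p>1$.
\end{theorem}

\subsection{Application to offline policy learning}
Let $\mu^b$ be the stationary distribution of the behavior policy. The stochastic gradient methods of \cite{DT22} minimize the Bellman loss
$l_k=\frac12\|\calT_k\Vhat_k-\Vhat_k\|^2_{2,\mu^b}$.
With $T$ samples, their Theorem 3 gives the rate $\tilde O(T^{-1/2})$ in the convex case and $\tilde O(T^{-1})$ in the strongly convex or contractive case. We take these rates as hypotheses. As in their complexity calculation, we hold the constants in the rates fixed, although for particular features these constants may depend on $\gamma$.

\begin{corollary}\label{cor:complex}
Fix $C$ and $\lambda$. Suppose Assumptions \ref{as:cover} and \ref{as:gap} hold, and $\mu_k\leq C\mu^b$ for all $k$. Let $\xi\in(0,1)$. If $\sup_k\E l_k=\tilde O(T^{-1/2})$, then API achieves $\E L_K\leq\xi$ with $K=O(\log^2(H/\xi))$ iterations and $KT=\tilde O(\xi^{-4}H^4)$ samples. If $\sup_k\E l_k=\tilde O(T^{-1})$, then $KT=\tilde O(\xi^{-2}H^2)$ samples suffice.
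\end{corollary}

\section{A matching lower bound}
We next show that both terms in $\Lambda$ are necessary.

\begin{theorem}\label{thm:lower}
For every $C>1$ there is $c(C)>0$ with the following property. For all $\gamma$, $\lambda$, $\epsilon$ and $p$, there exist a finite MDP and a deterministic periodic run of API such that:
\begin{enumerate}
\item every policy induces an irreducible aperiodic chain with spectral gap $\lambda$;
\item the optimal policy is unique, and so is the greedy policy at every iteration;
\item Assumptions \ref{as:cover} -- \ref{as:error} hold, and for every $k\geq0$,
\[
L_k\geq c(C)\,\frac{\lambda}{\lambda+1-\gamma}\,\epsilon H\Lambda.
\]
\end{enumerate}
\end{theorem}

The example has four ingredients. First, the chain restarts with a fixed probability at each step, which provides the spectral gap. Second, one state on a line takes a costly exit. This mistake moves upstream by one state per iteration and grows as it moves. Third, because the exit cuts off the states downstream, a selector state restores coverage by sending traffic to the state that has just been repaired. The greedy step regards that state as costly, since it was costly under the previous policy. However, the traffic arrives through a corridor of length about $n$. Relative to the stationary mass it delivers, its apparent cost is therefore reduced by a factor $\gamma^n$. Lastly, two-state switches convert small evaluation errors into the cost differences that drive these decisions. The bounds on the errors and the rewards allow $\gamma^{-n}$ to be as large as $\Lambda$.

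Let $\calL$ be the supremum of $\limsup_k\E L_k$ over all MDPs and runs satisfying Assumptions \ref{as:cover} -- \ref{as:error}. We write $\lesssim$ and $\asymp$ for comparisons up to constants that depend only on $C$ and $p$.

\begin{corollary}\label{cor:sharp}
If $\lambda\geq1-\gamma$, then $\calL\asymp\epsilon H\Lambda$. For every $\lambda$,
\[
\frac{\epsilon H\Lambda}{\log(eH)}\lesssim\calL\lesssim\epsilon H\Lambda.
\]
\end{corollary}

Three consequences are worth noting. First, for fixed $\kappa$ and small $\epsilon$, the horizon exponent is $1+1/(1+2\kappa/q)$. For example, when $\lambda=1-\gamma$ and $\epsilon\leq H^{-3}$,
\[
\calL\asymp\epsilon H^2\ \ (p=1),\qquad \calL\asymp\epsilon H^{3/2}\ \ (p=2),\qquad \calL\asymp\epsilon H^{4/3}\ \ (p=\infty).
\]
Second, for $p>1$, the bound $\calL=O(\epsilon H)$ holds uniformly in $\epsilon$ as $\gamma\to1$ if and only if $\lambda$ is at least of order $(\log H)/H$. Thus a gap of order $1/H$ is not enough. Third, for $p=1$, no bound that is linear in $\epsilon$ can improve the factor $H^2$ in \eqref{eq:DT}, even if $C=1.01$ and $\lambda=1/2$. In this case, mixing helps only through the nonlinear bound $H\epsilon^{2\kappa/(1+2\kappa)}$, which is the smaller of the two when $\epsilon>H^{-(1+2\kappa)}$.

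Theorem \ref{thm:lower} concerns error propagation. Its errors are chosen adversarially, so it is not a sample complexity lower bound. It also does not impose the condition $\mu_k\leq C\mu^b$ of Corollary \ref{cor:complex}. For a lower bound that holds at every iteration and for every $p$, this omission is unavoidable.

\begin{proposition}\label{prop:behavior}
Suppose Assumptions \ref{as:cover} and \ref{as:error} hold with $p=\infty$, and $\mu_k\leq C\mu^b$ for all $k$. Then
$\frac1K\sum_{k<K}L_k\leq C^2H/K+3C^2H\epsilon$.
\end{proposition}

\section{Conclusion}
We have characterized the worst-case loss of API under the stationary coverage condition of \cite{DT22}. Its horizon exponent is determined by the norm of the evaluation error and by the ratio of the mixing rate to the discount rate. We have not removed the logarithmic factor between the two bounds when $\lambda\ll1-\gamma$, and we have not determined the optimal dependence on $C$.

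\appendix

\section{Proof of the auxiliary results}
We use two elementary facts. First, a transition matrix does not increase $l_p$ norms taken under its stationary distribution. Second, for any transition matrix $P$,
\begin{equation}\label{eq:compare}
F\leq\max\{0,\gamma PF\}\quad\Longrightarrow\quad F\leq0,
\end{equation}
as one sees by evaluating at a maximizer of $F$.

\subsection{Proof of Lemma \ref{lem:step}}
\begin{proof}
Claim 1 is the identity $V^{\pi_{k+1}}-V^{\pi_k}=G_{k+1}(\calT_{k+1}V^{\pi_k}-V^{\pi_k})$.

For Claim 2, \eqref{eq:api} implies that for every $\pi$,
\[
\calT_{k+1}V^{\pi_k}\geq\calT^\pi V^{\pi_k}-(P^\pi+P_{k+1})e_k.
\]
Taking $\pi=\pi_k$ gives $g_k\geq0$. Taking $\pi=\pi^*$ gives the second bound, because $\calT_*V^{\pi_k}-V^{\pi_k}=\Delta_k-\gamma P_*\Delta_k$.

Claim 3 follows from Claims 1 and 2, since $G_{k+1}g_k\geq g_k$.

For Claim 4, the bound $\mu_{k+1}\leq C\mu_k$ gives
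\[
\|(P_k+P_{k+1})e_k\|_{p,\mu_{k+1}}\leq C^{1/p}\|P_ke_k\|_{p,\mu_k}+\|e_k\|_{p,\mu_{k+1}}\leq2C^{1/p}\|e_k\|_{p,\mu_k}.
\]
Applying $G_{k+1}$ multiplies this norm by at most $H$, and changing the measure to $\mu^*$ multiplies it by at most $C^{1/p}$. Finally, $\|P_*e_k\|_{p,\mu^*}\leq\|e_k\|_{p,\mu^*}\leq C^{2/p}\|e_k\|_{p,\mu_k}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:drift}}
\begin{proof}
Write $P=P_{k+1}$ and $\mu=\mu_{k+1}$. Define
\[
E=\{s:\Delta_k(s)\leq y\},\qquad v=G_{k+1}(g_k1_E),\qquad\bar v=\min\{v,y\}.
\]

We first show that $v\leq y+\delta_k$. Let $F=v-\delta_k-y$. On $E$, we have $F\leq0$, since $v\leq G_{k+1}g_k=\Delta_k-\Delta_{k+1}+\delta_k$. Outside $E$, we have $v=\gamma Pv$ and $\delta_k\geq\gamma P\delta_k$, so $F\leq\gamma PF$. By \eqref{eq:compare}, $F\leq0$. It follows that $\bar v\geq v-\delta_k$, and therefore
\begin{equation}\label{eq:a}
\mu\bar v\geq H\mu(g_k1_E)-\mu\delta_k\geq\frac HC\mu^*(g_k1_E)-\mu\delta_k.
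\end{equation}

Next, let $F'=\Delta_k-U-G_*(g_k1_E+P_*e_k)$. Outside $E$, we have $F'\leq0$ by the choice of $U$. On $E$, Claim 2 of Lemma \ref{lem:step} gives
\[
F'-\gamma P_*F'=(\Delta_k-\gamma P_*\Delta_k-g_k-P_*e_k)-(U-\gamma P_*U)\leq0.
\]
By \eqref{eq:compare}, $F'\leq0$. Integrating against $\mu^*$ yields
\begin{equation}\label{eq:b}
H\mu^*(g_k1_E)\geq L_k-\mu^*U-H\mu^*e_k.
\end{equation}

Lastly, $\var_\mu\bar v\leq y\,\mu\bar v$ because $0\leq\bar v\leq y$. The Cauchy--Schwarz inequality, the bound $\mu^*\leq C\mu$, and the spectral gap give
\[
|\mu^*P^t\bar v-\mu\bar v|\leq\sqrt{C\var_\mu(P^t\bar v)}\leq\sqrt{C(1-\lambda)^{2t}y\,\mu\bar v}\leq\tfrac12\mu\bar v+\tfrac12C(1-\lambda)^{2t}y.
\]
Since $G_{k+1}g_k\geq v\geq\gamma^tP^tv\geq\gamma^tP^t\bar v$, combining this with \eqref{eq:a} and \eqref{eq:b} gives
\[
\mu^*G_{k+1}g_k\geq\frac{\gamma^t}{2C}\left(L_k-\mu^*U-C^2(1-\lambda)^{2t}y-H\mu^*e_k-C\mu\delta_k\right).
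\]
We substitute this into $L_{k+1}=L_k+\mu^*\delta_k-\mu^*G_{k+1}g_k$. By Claim 4 of Lemma \ref{lem:step} with $p=1$, the terms involving the evaluation error sum to at most
\[
\mu^*\delta_k+\frac H{2C}\mu^*e_k+\frac12\mu\delta_k\leq\left(2C^2+\frac C2+C\right)H\mu_ke_k\leq4C^2H\mu_ke_k.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:max}}
\begin{proof}
Let $D=3C^{2/p}H\epsilon$, so that $\E\mu^*d_i^p\leq D^p$ for all $i$. For $u\in[1/2,1]$, the matrix $M_u=(1-u)I+u\gamma P_*$ is nonnegative, with row sums at most $\bar\gamma=1-1/(2H)$. Claim 3 of Lemma \ref{lem:step} gives $\Delta_{k+1}\leq M_u\Delta_k+d_k$. We iterate with $u$ fixed and then average over $u$ to get
\[
\Delta_k\leq\bar\gamma^kH+\sum_{j=0}^{k-1}\bar M_jd_{k-1-j},\qquad\bar M_j=2\int_{1/2}^1M_u^j\,du.
\]
Since $\int_0^1\binom jiu^i(1-u)^{j-i}du=1/(j+1)$, the binomial expansion shows that $\bar M_j\leq\frac2{j+1}G_*$ entrywise. By H\"older's inequality,
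\[
\bar M_jd_{k-1-j}\leq(\bar M_j{\bf 1})^{1/q}(\bar M_jd_{k-1-j}^p)^{1/p}\leq a_j\Phi_j^{1/p},
\]
where $a_j=2\bar\gamma^{j/q}(j+1)^{-1/p}$ and $\Phi_j=G_*d_{k-1-j}^p$. We split the sum of the $a_j$ according to whether $j+1\leq H$. Using $\bar\gamma^{1/q}\leq1-1/(2qH)$, we obtain
\[
\sum_{j\geq0}a_j\leq2\int_0^Hx^{-1/p}dx+2H^{-1/p}\cdot2qH=6qH^{1/q}.
\]

Set $a_{-1}=qH^{1/q}$ and $\Phi_{-1}\equiv HD^p$. For large $k$, we have $\bar\gamma^kH\leq a_{-1}\Phi_{-1}^{1/p}$, so $\Delta_k\leq\sum_{j=-1}^{k-1}a_j\Phi_j^{1/p}$. With $S=7qH^{1/q}\geq\sum_{j\geq-1}a_j$, H\"older's inequality gives
\[
\Delta_k^p\leq\Psi_k:=S^{p-1}\sum_{j=-1}^{k-1}a_j\Phi_j.
\]
Each $\Phi_j$ is excessive and satisfies $\E\mu^*\Phi_j\leq HD^p$. Thus $\Psi_k$ is excessive and $\E\mu^*\Psi_k\leq S^pHD^p=Z^p$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:behavior}}
\begin{proof}
Let $u_k=G_{k+1}g_k\geq0$. By Lemma \ref{lem:step},
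\[
C^2\mu^bu_k\geq C\mu_{k+1}u_k=CH\mu_{k+1}g_k\geq H\mu^*g_k\geq L_k-H\epsilon.
\]
Moreover, $\sum_{k<K}u_k=\Delta_0-\Delta_K+\sum_{k<K}\delta_k\leq H+2KH\epsilon$. Summing the display over $k<K$ proves the claim.
\end{proof}

\section{Proof of Theorems \ref{thm:finite} and \ref{thm:upper}}
\begin{proof}[Proof of Theorem \ref{thm:finite}]
Apply Lemma \ref{lem:drift} with $y=H$ and $U=0$. Take expectations, use $\E\mu_ke_k\leq\epsilon$, and iterate from $L_0\leq H$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\bar L=\limsup_k\E L_k$. For any $M\geq1$, the smallest integer $t\geq0$ with $\gamma^{-t}\geq M$ satisfies
\begin{equation}\label{eq:t}
\gamma^{-t}\leq2M,\qquad(1-\lambda)^{2t}=\gamma^{2\kappa t}\leq M^{-2\kappa}.
\end{equation}
We bound $\bar L$ using each of the two terms in $\Lambda$.

First, take $M=\epsilon^{-1/(1+2\kappa)}$, so that $M^{-2\kappa}=\epsilon M$. Theorem \ref{thm:finite} and \eqref{eq:t} give $\bar L\leq17C^3\epsilon HM$.

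Second, take $M=H^{1/(1+2\kappa/q)}$. If $p=1$, then $M=H$, and \eqref{eq:DT} gives $\bar L\leq3C^2\epsilon HM$. For $p>1$, we claim that for every $t$,
\begin{equation}\label{eq:pbound}
\bar L\leq8C^3\gamma^{-t}H\epsilon+42qC^2(1-\lambda)^{2t/q}H^2\epsilon.
\end{equation}
When $p<\infty$, Lemma \ref{lem:max} allows us to take $U=y^{1-p}\Psi_k$ in Lemma \ref{lem:drift} for all large $k$. This gives
\[
\bar L\leq8C^3\gamma^{-t}H\epsilon+y^{1-p}Z^p+C^2(1-\lambda)^{2t}y.
\]
For $y=Z(C(1-\lambda)^t)^{-2/p}$, each of the last two terms equals $Z(C(1-\lambda)^t)^{2/q}$, which proves \eqref{eq:pbound}. When $p=\infty$, Claims 3 and 4 of Lemma \ref{lem:step} give $\|\Delta_k\|_\infty\leq\gamma^kH+3H^2\epsilon$. For large $k$ we may then take $y=4H^2\epsilon$ and $U=0$, which again proves \eqref{eq:pbound}.

Since $HM^{-2\kappa/q}=M$, the bounds \eqref{eq:t} and \eqref{eq:pbound} give $\bar L\leq58qC^3\epsilon HM$.
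\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
We use the following constants:
\[
\alpha=(1-\lambda)^2=\gamma^{2\kappa},\qquad\eta=1-\alpha,\qquad\beta=\gamma\alpha\geq\tfrac18,\qquad h=\frac1{1-\beta},
\]
\[
R=C^{1/3},\qquad\zeta=\frac{R-1}{R+1},\qquad\omega=1-\frac1R\leq R-1.
\]
We first introduce two building blocks. We then define the example and verify its properties one at a time.

\subsection{Restarts and switches}
Consider a \emph{base MDP} with kernel $P_{\rm base}$ and costs $c(s,a)\in[0,1]$. Let $J^\pi$ be the $\beta$-discounted cost of $\pi$ in it, and let $J^*$ be the minimal cost. Given a distribution $\nu$, let $\calM$ be the $\gamma$-discounted MDP with rewards $1-c$ and kernel $\alpha P_{\rm base}(\cdot|s,a)+\eta\nu$. Exchanging restarts for discounting in this way is a classical device; see \cite{Ros68}.

\begin{lemma}\label{lem:restart}
In $\calM$, every policy $\pi$ has spectral gap $\lambda$ and the unique stationary distribution
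\begin{equation}\label{eq:mu}
\mu^\pi=\eta\sum_{i\geq0}\alpha^i\nu(P_{\rm base}^\pi)^i.
\end{equation}
The two MDPs have the same optimal policies, and $V^*-V^\pi\geq J^\pi-J^*$. The greedy actions in $\calM$ for the estimate $V^\pi+f$ are the minimizers of
\begin{equation}\label{eq:Q}
Q(s,a)=c(s,a)+\beta\sum_{s'}P_{\rm base}(s'|s,a)(J^\pi-f)(s').
\end{equation}
\end{lemma}
\begin{proof}
The stationarity equation $\mu=\alpha\mu P_{\rm base}^\pi+\eta\nu$ has the unique solution \eqref{eq:mu}. It also gives $\alpha\mu P_{\rm base}^\pi\leq\mu$. Hence, if $\mu\phi=0$,
\[
\var_\mu(P^\pi\phi)=\alpha^2\var_\mu(P_{\rm base}^\pi\phi)\leq\alpha^2\mu P_{\rm base}^\pi(\phi^2)\leq\alpha\,\mu(\phi^2).
\]
This proves the spectral gap. Substitution into the Bellman equation shows that $V^\pi=H-J^\pi-\gamma\eta H\,\nu J^\pi$. The other claims follow, since the last term does not depend on the state and is monotone in $J^\pi$.
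\end{proof}

A \emph{switch of size $m\in(0,1]$} is a closed pair of states $\{+,-\}$ in the base MDP. Both states have the same two actions. The action \emph{off} has cost $0$ and moves to each state with probability $1/2$. The action \emph{on} has cost $\beta\zeta m/2$ and moves to $\pm$ with probability $(1\pm\zeta)/2$. A switch is always entered uniformly, whether from $\nu$ or from an outside state. The policies in our run and the optimal policy use the same action at both states. For such policies, switches have three properties.
\begin{enumerate}
\item[(S1)] At both states, $J^\pi=0$ if the switch is off, and $J^\pi=\beta\zeta hm/2$ if it is on.
\item[(S2)] If $f=0$ on the switch, then $Q(\cdot,\text{on})-Q(\cdot,\text{off})=\beta\zeta m/2>0$. If $f(\pm)=\pm m$, this difference is $-\beta\zeta m/2<0$. In both cases $f$ has mean zero upon entry, so it does not affect \eqref{eq:Q} outside the switch.
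\item[(S3)] By \eqref{eq:mu}, each state holds a fraction between $(1-\zeta)/2$ and $(1+\zeta)/2$ of the stationary mass of the switch. A bound on the ratio of the total masses under two policies therefore holds for each state, after multiplication by $(1+\zeta)/(1-\zeta)=R$.
\end{enumerate}

\subsection{The example}
Fix $\Lambda_0\geq32$, depending only on $C$, such that $R^{1-\Lambda_0}\leq R-1$. We assume $\Lambda\geq\Lambda_0$ for now, and treat the other case at the end. Let $N=\lceil H\rceil\geq\Lambda_0$, and let $n$ be the largest integer with $\gamma^{-n}\leq\Lambda$. Then
\begin{equation}\label{eq:n}
\beta^n\geq\epsilon,\qquad\alpha^n\leq\alpha^{n/p}\leq N\beta^n,\qquad\gamma^{-(n-N)}\geq\Lambda/16\geq2.
\end{equation}
The first two statements follow from \eqref{eq:Lambda}, because $\beta^n=\gamma^{n(1+2\kappa)}$ and $\beta^n\alpha^{-n/p}=\gamma^{n(1+2\kappa/q)}$. The third follows from $\gamma^{-n}>\gamma\Lambda$ and $\gamma^{N+1}\geq\gamma^{H+2}\geq1/16$. In particular, $n>N$.

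For $k\in\{1,\dots,N\}$, let $k^+$ be its cyclic successor, so $N^+=1$. Define probability vectors on $\{1,\dots,N\}$ by
\[
w_k(j)=wR^{-((j-k)\bmod N)},\qquad w=\frac{\omega}{1-R^{-N}}\in[\omega,1].
\]
They satisfy
\begin{equation}\label{eq:w}
w_k(k)=w,\qquad w_{k^+}\leq Rw_k,\qquad w_{k^+}(k)\leq(R-1)w,\qquad w_l(j)\leq w-\omega^2\ \text{ for }l\neq j.
\end{equation}
The third statement uses $R^{1-N}\leq R-1$, and the fourth uses $w/R=w-\omega w$.

The base MDP consists of the following parts. All unspecified costs are zero.
\begin{itemize}
\item \textbf{Absorbing states.} There is a sink $x_0$, and a trap with cost $1$ per step.
\item \textbf{Switches.} The switches $B_0,\dots,B_N$ have size $\epsilon/2$. The switches $A_1,\dots,A_N$ have size $m_A=\omega^2\epsilon/(8N\beta^n)$, which is at most $1$ by \eqref{eq:n}. We denote their discounted costs when on by $W_B$ and $W_A$, and define a unit of cost $\theta$:
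\[
W_B=\frac{\beta\zeta h\epsilon}4,\qquad W_A=\frac{\omega^2W_B}{4N\beta^n},\qquad
\theta=\frac{\omega^2\beta^{n+1}W_A}6=\frac{\omega^4\beta W_B}{24N}.
\]
\item \textbf{Line.} There are states $x_1,\dots,x_n$. For $2\leq j\leq n$, the action \emph{go} moves from $x_j$ to $x_{j-1}$. For $1\leq j\leq N$, the action \emph{exit} moves from $x_j$ to $A_j$ with probability $\omega^2\beta^j/2$, to the trap with probability $2(j-1)\theta/(h\beta^{n-j+1})$, and to the sink otherwise. This is well defined: since $N\theta\leq h\epsilon/96$, the trap probability is at most $\epsilon/(48\beta^n)\leq1/48$.
\item \textbf{Corridors.} For $1\leq j\leq N$, corridor $j$ is a deterministic path of $n-j$ states. It is entered at its first state, and its last state leads to $x_{j-1}$.
\item \textbf{Selector.} A state $o$ has actions $0,1,\dots,N$. Action $0$ moves to $B_0$ with probability $1/3$ and to the sink otherwise. An action $l\geq1$ has cost $c_0=\omega^2\beta W_B/(12h)\in(0,1]$. It draws $j$ from $w_l$, and then moves to $B_j$ with probability $1/3$, to corridor $j$ with probability $1/3$, to $A_j$ with probability $\alpha^n/3$, and to the sink otherwise.
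\end{itemize}
With $z=\omega/16$, the restart distribution has $\nu(x_n)=zw$ and $\nu(o)=3z$. The remaining mass is divided equally among the sink, the trap and $B_0$, each of which receives $\nu_0\geq1/4$.

Let $\pi^*$ turn all switches off, choose go wherever it is available, and choose action $0$ at $o$. Its discounted cost is zero outside the trap. Every other action has a positive cost or can lead to the trap, so $\pi^*$ is the unique optimal policy.

For $1\leq k\leq N$, define a policy $\sigma_k$ as follows:
\begin{itemize}
\item it exits at $x_1$ and $x_k$, and chooses go elsewhere on the line;
\item it chooses action $k$ at $o$;
\item it turns $A_k$ on and all other $A_j$ off;
\item it turns $B_{k^+}$ off and all other $B_j$ on.
\end{itemize}
On each switch that is on under $\sigma_{k^+}$, let $f_k(\pm)=\pm m$, where $m$ is the size of the switch. Let $f_k=0$ at all other states. We use $V^{\sigma_k}+f_k$ as the estimate of $V^{\sigma_k}$.

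\subsection{The greedy step}
\begin{lemma}\label{lem:greedy}
The unique greedy policy for $V^{\sigma_k}+f_k$ is $\sigma_{k^+}$. Moreover, $J=J^{\sigma_k}$ satisfies
\begin{equation}\label{eq:J}
\beta^{n-j}J(x_j)=(2k+1)\theta\,1_{j\geq k},\qquad0\leq j\leq n.
\end{equation}
\end{lemma}
\begin{proof}
By (S2), the greedy actions on the switches are those of $\sigma_{k^+}$, and we can ignore $f_k$ elsewhere.

The discounted cost at the trap is $h$. The definition of $\theta$ then gives
\[
\beta^{n-j}Q(x_j,\text{exit})=2(j-1)\theta+3\theta\,1_{j=k}.
\]
This proves \eqref{eq:J} at $j=1$ and $j=k$. The other cases follow from $J(x_0)=0$ and from $J(x_j)=\beta J(x_{j-1})$ at the states where $\sigma_k$ chooses go. Consequently,
\[
\beta^{n-j}Q(x_j,\text{go})=(2k+1)\theta\,1_{j>k}.
\]
Both actions are available when $2\leq j\leq N$. If $j\leq k$, go is strictly better. If $j=k+1$, exit is strictly better, since $2k<2k+1$. If $j\geq k+2$, go is strictly better, since $2(j-1)>2k+1$. These are the choices of $\sigma_{k^+}$, including when $k=N$.

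At the selector, $3Q(o,0)=\beta W_B$. For $l\geq1$,
\[
3Q(o,l)=\beta W_B\left(1-w_l(k^+)\right)+3c_0+\sum_jw_l(j)\beta^{n-j+1}J(x_{j-1})+w_l(k)\beta\alpha^nW_A.
\]
Each of the last three terms lies in $[0,\omega^2\beta W_B/4]$. For the sum, this follows from \eqref{eq:J} and $(2k+1)\theta\leq3N\theta$. For the last term, it follows from $\alpha^n\leq N\beta^n$. Thus $3Q(o,k^+)/(\beta W_B)\leq1-w+\frac34\omega^2$. By \eqref{eq:w} and $w\geq\omega^2$, the same ratio is at least $1-w+\omega^2$ for every other action, including $0$.
\end{proof}

\subsection{Coverage and evaluation error}
\begin{lemma}\label{lem:cover}
For each $k$, we have $\mu^*\leq C\mu^{\sigma_k}$, $\mu^{\sigma_{k^+}}\leq C\mu^{\sigma_k}$, and $\|f_k\|_{p,\mu^{\sigma_k}}\leq\epsilon$.
\end{lemma}
\begin{proof}
We compute masses from \eqref{eq:mu}, by following the base chain started from $\nu$. By (S3), it suffices on a switch to bound the ratios of the total masses by $R^2$.

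\textbf{Line.} For $j\geq1$, the base chain can visit $x_j$ only at time $n-j$. Let $F_k(j)$ be the probability of this visit under $\sigma_k$, so that $\mu^{\sigma_k}(x_j)=\eta\alpha^{n-j}F_k(j)$. Under $\pi^*$ the probability is $zw$. Under $\sigma_k$, corridor $i$ is entered with probability $zw_k(i)$, and all traffic reaching $x_k$ leaves the line. Therefore
\[
F_k(j)=\begin{cases}
z\left(w+\sum_{j<i\leq N}w_k(i)\right),&j\geq k,\\[2pt]
z\left(w+\sum_{j<i<k}w_k(i)\right),&j<k.
\end{cases}
\]
The term $w$ comes from $x_n$ in the first case and from corridor $k$ in the second. Hence $zw\leq F_k(j)\leq2z$, and in particular $\mu^*(x_j)\leq\mu^{\sigma_k}(x_j)$.

We claim that $F_{k^+}\leq RF_k$. If $j\geq k$, then by \eqref{eq:w},
\[
F_{k^+}(j)\leq z\Big(w+\sum_{j<i\leq N}w_{k^+}(i)\Big)\leq RF_k(j).
\]
If $j<k$, then both for $k<N$ and for $k=N$,
\[
F_{k^+}(j)=z\Big(w+w_{k^+}(k)+\sum_{j<i<k}w_{k^+}(i)\Big)\leq RF_k(j).
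\]

\textbf{Switches $A_j$.} This switch is entered from $o$ at time $1$ or from $x_j$ at time $n-j+1$. Its mass is
\begin{equation}\label{eq:A}
\mu^{\sigma_k}(A_j)=\alpha^{n+1}\left(zw_k(j)+\tfrac12\omega^2\gamma^jF_k(j)\,1_{j\in\{1,k\}}\right).
\end{equation}
For $j=1$, both terms grow by a factor of at most $R$ from $k$ to $k^+$. Also, $\mu^*(A_1)\leq\mu^{\sigma_k}(A_1)$, since $F_k(1)\geq zw$. For $j\geq2$, we have $\mu^*(A_j)=0$. The second term in parentheses is then present only if $j=k$, and it is at most $\omega^2z\leq(R-1)zw_k(k)$. So the mass lies between $\alpha^{n+1}zw_k(j)$ and $R$ times this number, and it grows by a factor of at most $R^2$.

\textbf{Other states.} For $j\geq1$, the switch $B_j$ and the states of corridor $j$ have zero mass under $\pi^*$. Their masses under $\sigma_k$ are fixed multiples of $w_k(j)$, so they grow by a factor of at most $R$. The mass of $o$ does not depend on the policy. Under every policy, the sink, the trap and $B_0$ each have mass between $\nu_0$ and $\nu_0+4z\leq R\nu_0$.

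\textbf{Error.} The function $f_k$ is supported on $A_{k^+}$ and the switches $B_j$. By \eqref{eq:A}, $\mu^{\sigma_k}(A_{k^+})\leq\alpha^n$. Using \eqref{eq:n},
\[
\|f_k\|_{p,\mu^{\sigma_k}}\leq\epsilon/2+m_A\alpha^{n/p}\leq\epsilon/2+\epsilon/8.\qedhere
\]
\end{proof}

\subsection{The loss}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
We first establish everything except irreducibility and aperiodicity.

Suppose $\Lambda\geq\Lambda_0$. By Lemmas \ref{lem:restart} -- \ref{lem:cover}, the cycle $\sigma_1,\dots,\sigma_N,\sigma_1,\dots$ is a run of API that satisfies Assumptions \ref{as:cover} -- \ref{as:error}. Lemma \ref{lem:restart} and \eqref{eq:J} give
\[
\mu^*(V^*-V^{\sigma_k})\geq\sum_{j=k}^n\mu^*(x_j)J^{\sigma_k}(x_j)=\eta zw(2k+1)\theta\sum_{i=0}^{n-k}\gamma^{-i}.
\]
The last sum equals $H(\gamma^{-(n-k)}-\gamma)$, which is at least $H\Lambda/32$ by \eqref{eq:n}. Averaged over $k$, the right-hand side is therefore at least
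\[
\frac{\eta zwN\theta H\Lambda}{32}=\frac{zw\omega^4\beta^2\zeta}{32\cdot96}\,\eta h\,\epsilon H\Lambda.
\]
The fraction on the right is bounded below in terms of $C$ alone. Since $\eta\geq\lambda$ and $1-\beta\leq\eta+1-\gamma$, we also have $\eta h\geq\lambda/(\lambda+1-\gamma)$.

To obtain this loss at every iteration, take the disjoint union of $N$ copies of the base MDP, and restart from the average of their restart distributions. At iteration $k$, use the policy $\sigma_{i+k}$ and the error $f_{i+k}$ on copy $i$, with indices modulo $N$. By \eqref{eq:Q}, the greedy step acts on each copy separately. By \eqref{eq:mu}, each stationary distribution is the average of those of the copies. So the assumptions still hold, and each $L_k$ is at least the average computed above.

Now suppose $\Lambda<\Lambda_0$. Let the base MDP be a single switch of size $\epsilon$, with $\nu$ uniform. Start with the switch on and use the error $f(\pm)=\pm\epsilon$ at every iteration. By (S2) the switch stays on, and by (S3) Assumption \ref{as:cover} holds. The loss is $\beta\zeta\epsilon H/2\geq\zeta\epsilon H\Lambda/(16\Lambda_0)$.

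Lastly, carry out the construction with $\sqrt C$ and $\epsilon/2$ in place of $C$ and $\epsilon$, which does not decrease $\Lambda$. Then mix $\nu$ with a small multiple of the uniform distribution. Every policy becomes irreducible and aperiodic. By Lemma \ref{lem:restart}, the spectral gap, the optimal policy and the greedy steps are unaffected. Before the perturbation, the finitely many stationary distributions in the run have full support, and \eqref{eq:mu} is continuous in $\nu$. A sufficiently small perturbation therefore satisfies the assumptions with $C$ and $\epsilon$, and retains at least half of the loss.
\end{proof}

\section{Proof of Corollaries \ref{cor:complex} and \ref{cor:sharp}}
\begin{proof}[Proof of Corollary \ref{cor:complex}]
Let $f=\Vhat_k-V^{\pi_k}$, so that $f-\gamma P_kf=\Vhat_k-\calT_k\Vhat_k$. The triangle inequality and the spectral gap give
\[
\lambda^2\var_{\mu_k}f\leq\var_{\mu_k}(f-\gamma P_kf)\leq2Cl_k.
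\]
Subtracting the constant $\mu_kf$ from $\Vhat_k$ does not change \eqref{eq:api}. We may therefore use Assumption \ref{as:error} with $p=2$ whenever $2C\lambda^{-2}\sup_k\E l_k\leq\epsilon^2$.

Let $\ell=\log(3C^2H/\xi)$ and $t=\lceil\ell/\lambda\rceil$. If $t\leq H$, then $\gamma^t\geq1/4$. With $K=\lceil8C\ell\rceil$ and $\epsilon=\xi/(96C^3H)$, each term in Theorem \ref{thm:finite} is at most $\xi/3$. If $t>H$, take $K=\lceil t\ell\rceil$ and $\epsilon=\xi/(6C^2Ht)$. Then \eqref{eq:DT} gives $\E L_K\leq\xi$. In both cases, $K=O(\ell^2)$ and $1/\epsilon=O(H\ell/\xi)$. This accuracy is reached with $T=\tilde O(\epsilon^{-4})$ under the first rate, and with $T=\tilde O(\epsilon^{-2})$ under the second.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
The upper bound is Theorem \ref{thm:upper}. The factor $\lambda/(\lambda+1-\gamma)$ in Theorem \ref{thm:lower} is at least $1/2$ when $\lambda\geq1-\gamma$. It is at least $1/(2\log(eH))$ when $\lambda\geq\lambda':=1/(H\log(eH))$.

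If $\lambda<\lambda'$, we use the example for $\lambda'$, which also has spectral gap $\lambda$. Let $\kappa'$ and $\Lambda'$ be its parameters, and let $M=\min\{H,1/\epsilon\}\geq\Lambda$. Since $\kappa'\leq2/\log(eH)$,
\[
\Lambda'\geq M^{1/(1+2\kappa')}\geq MH^{-2\kappa'}\geq e^{-4}\Lambda.\qedhere
\]
\end{proof}

\end{document}
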